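# Which habits learn to be prepared?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who break ties between best replies at random learn minimal curb sets, whereas players who take the most recent best reply learn minimal prep sets. This paper places both rules in a family of habit biases that also contains frequency bias and exponential forgetting. A best reply is chosen with probability proportional to a power $\gamma\in[0,\infty]$ of its habit strength. Habits fade at rate $1/L_t$, where the span $L_t$ is nondecreasing, concave, and grows by at most one per period. For every finite game, and every such bias with $\liminf L_t/\log t\in\{0,\infty\}$, we determine the sets in which play can settle down for some belief process, initial state and sufficiently long recall. Exactly eight solution concepts arise. Minimal prep sets are obtained if $\gamma>0$ and $\liminf L_t/\log t=0$. If $L_t/\log t\to\infty$, one obtains minimal curb sets and six further concepts, several of which are described by linear independence or balancedness of best-reply sets. Play settles down with probability one if $\liminf L_t/\log t=0$, and also if $L_t/\log t\to\infty$ and $\gamma\notin[1,\infty)$.

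*JEL classification:* C72, D83

*Keywords:* learning, habit, forgetting, minimal prep sets, minimal curb sets, reinforcement.

## 1. Introduction

An agent who finds several actions equally good tends to take a familiar one. An action may be familiar because it was used recently or because it was used often, and its pull may be weak or overwhelming. Salience, inertia, habit and learning by doing are commonly offered as alternative motivations for the same behavior. It matters for game theory whether they also lead to the same prediction.

Two benchmarks are known for players who best-reply to beliefs supported by recent play. If ties are broken without bias, Hurkens (1995) shows that play ends up in a minimal curb set (Basu and Weibull, 1991). If the most recent best reply is taken, Kets and Voorneveld (2005) show that it ends up in a minimal prep set (Voorneveld, 2004). The latter authors close by asking whether other biases lead to other solution concepts.

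This paper answers that question for a family of biases with two ingredients. The *span* $L_t$ is roughly the number of periods over which a player's habits are formed at date $t$. The *intensity* $\gamma$ measures how strongly habits affect his choice among best replies. Forgetting is *fast* if $\liminf L_t/\log t=0$ and *slow* if $L_t/\log t\to\infty$. In both cases, under mild regularity of the span, Theorem 4.1 gives a necessary and sufficient condition on a set of actions for play to be able to settle down in it. Three conclusions stand out.

Firstly, with fast forgetting, any positive intensity leads to a minimal prep set with probability one. This holds even when every best reply has positive probability in every period.

Secondly, with slow forgetting no intensity singles out the minimal prep sets in all games. In particular, a bias towards frequent choices and a bias towards recent choices give different predictions.

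Thirdly, the predictions under slow forgetting have simple static descriptions, and there are only seven of them. One, the class of *irreducible* prep sets, contains every set in which any tie-breaking rule could let play settle down. Another requires a player's best-reply sets to have an incidence matrix of full column rank, and it is the same for all $1<\gamma<\infty$.

The closest work is that of Hurkens (1995) and Kets and Voorneveld (2005); see also Young (1998). Their convergence arguments depend only on which transitions have positive probability. In our family these transitions are the same for all finite $\gamma$, yet seven different concepts arise, so rates have to be estimated. Balkenborg et al. (2013) compare the stable faces of history-independent refinements of the best-reply correspondence. Aurell and Karreskog (2020) put recency weights on beliefs and obtain minimal curb sets.

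The habits of a single player form a reinforced urn, and our thresholds have precedents there. The role of the exponent one goes back to Rubin (see Davis, 1990). Pemantle (1990b) found the square-summability criterion for a time-dependent two-color urn, and Sidorova (2018) treats time-dependent urns with stronger feedback. The logarithmic scale is familiar from Benaïm (1999) and is suggested by the absorption times in Pemantle and Skyrms (2004). Van der Hofstad et al. (2016) let i.i.d. random subsets of colors compete, and Alves et al. (2023) show the relevance of the incidence matrix for linear urns on hypergraphs. In a game the competing subsets are endogenous: which of them can occur depends on what the opponents have just played.

Section 2 introduces the solution concepts and Section 3 the process. Section 4 states the results and describes the proof. Section 5 discusses the assumptions, and Section 6 lists what remains open. The proofs are in the appendix.

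## 2. Preliminaries

Fix a finite game $G=\langle N,(A_i)_{i\in N},(u_i)_{i\in N}\rangle$ with $n$ players and disjoint action sets. Put $A=\times_iA_i$ and $D=\sum_i|A_i|$. A ***block*** is a nonempty product set $X=\times_iX_i\subseteq A$, and its *actions* are the elements of $\cup_iX_i$. Let $BR_i(\alpha_{-i})$ be the set of pure best replies to a profile $\alpha_{-i}$ of mixed strategies, and let
$$\mathcal B_i(X)=\{BR_i(\alpha_{-i}) : \alpha_{-i}\in\times_{j\ne i}\Delta(X_j)\}.$$
This finite family of sets grows with $X$.

A block $X$ is a ***prep set*** if $B\cap X_i\neq\emptyset$ for all $i$ and $B\in\mathcal B_i(X)$. It is a ***curb set*** if $B\subseteq X_i$ for all such $i$ and $B$. Minimality refers to set inclusion.

**Definition 2.1** A prep set $X$ is

- ***irreducible*** if no block $Y\subsetneq X$ satisfies $B\cap X_i\subseteq Y_i$ for all $i$ and $B\in\mathcal B_i(Y)$;
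- ***independent*** if, for each $i$, the indicator vectors $\mathbf 1_{B\cap X_i}$, $B\in\mathcal B_i(X)$, span $\mathbb R^{X_i}$;
- ***balanced*** if, for each $i$, there are strictly positive weights $(w_B)_{B\in\mathcal B_i(X)}$ with $\sum_{B\ni a}w_B=1$ for all $a\in X_i$;
- ***ranked*** if the sets $X_i$ can be linearly ordered so that no block $Y\subsetneq X$ has the top element of $B\cap X_i$ in $Y_i$ for all $i$ and $B\in\mathcal B_i(Y)$.

Irreducibility says that $X$ is a minimal curb set of the game restricted to $X$. Balancedness is the notion from cooperative game theory (Shapley, 1967), applied to best-reply sets. We will use the following relations.

1. The irreducible curb sets are the minimal curb sets.
2. A ranked prep set is irreducible. Each of its actions is the top of some $B\cap X_i$, since otherwise the tops would form a forbidden block $Y$. This yields a triangular system of indicator vectors, so the set is also independent.
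3. A minimal prep set is ranked, by any orders. Each of its actions is the only element of some $B\cap X_i$, since otherwise it could be deleted. Hence it is also balanced.

**Example 2.2** Player 1 chooses Up or Down. Player 2's payoffs from (Left, Middle, Right) are $(3,2,0)$ against Up and $(0,2,3)$ against Down. Player 1 gets $0$ from Down, and his payoffs from Up are given by the vector $v$.

| $v$ | $A$ balanced | $A$ independent | $A$ ranked |
|---|---|---|---|
| $(0,0,0)$ | yes | no | no |
| $(0,1,0)$ | no | yes | no |
| $(0,1,1)$ | no | yes | yes |
| $(0,-1,1)$ | yes | yes | yes |

In all four games $A$ is the only curb set, so it is irreducible, and $\{(\text{Up},\text{Left})\}$ is a minimal prep set. To check the table, note that $\mathcal B_2(A)$ contains all singletons. The family $\mathcal B_1(A)$ consists of $\{\text{Up},\text{Down}\}$, together with $\{\text{Up}\}$ in the last three games and $\{\text{Down}\}$ in the last. In the first two games, every order is defeated by $\{(\text{Up},\text{Left})\}$ or by $\{(\text{Down},\text{Right})\}$. In the last two, rank Down above Up. $\triangleleft$

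## 3. Adaptive play

### 3.1. State space

The game is played once per period. Fix a length of recall $T\ge 3D$. The state at date $t$ consists of the ***window*** $h_t=(a_{t-1},\dots,a_{t-T})\in A^T$ and a ***strength*** $f_t(a)>0$ for each action, with strengths summing to one on each $A_i$. Let $R^k_t$ be the smallest block containing the last $k$ profiles, and put $R_t=R_t^T$. The process may start from any state at any date $t_0\geq1$.

### 3.2. Transition probabilities

A ***bias*** is a pair $(\gamma,L)$ with $\gamma\in[0,\infty]$ and $L=(L_t)_{t\geq1}$. We assume throughout that $L_1\ge2$ and that the increments $L_{t+1}-L_t$ lie in $[0,1]$ and are nonincreasing. Their limit is denoted by $\lambda$. Given the past, players act independently as follows.

**P1 (Beliefs).** Player $i$ draws a belief supported on $R_t$. There is an $\varepsilon>0$, common to all dates and histories, such that each $B\in\mathcal B_i(R_t)$ is his resulting set of best replies with probability at least $\varepsilon$. We say that he *draws* $B$.

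**P2 (Choice).** Having drawn $B$, he plays $a\in B$ with probability
$$f_t(a)^\gamma\Big/\sum_{b\in B}f_t(b)^\gamma .$$
If $\gamma=\infty$, he plays the strongest action in $B$, with equal strengths resolved by a fixed order.

**P3 (Habits).** For each action $a$,
$$f_{t+1}(a)=\Big(1-\frac1{L_t}\Big)f_t(a)+\frac1{L_t}\mathbf 1[a\text{ is played at }t].$$

The belief process may depend on the entire past. It is ***stationary*** if it depends on the window only.

The case $\gamma=0$ is unbiased tie-breaking, as in Hurkens (1995), and $L$ then plays no role. The case $\gamma=\infty$, $L_t=2$ is the rule of Kets and Voorneveld (2005), since a more recently played action is then always stronger. A constant span is exponential forgetting. With $L_t=t+1$, strengths are empirical frequencies, up to an initial weight.

## 4. Classification, convergence and steps towards the proof

Call a set of dates ***regular*** if, for some $C$ and all large $t$, it has at least $\log t$ elements in $[t,t+C\log t]$. The visits of an irreducible finite Markov chain to any given state are almost surely regular. Regular sets have positive lower density.

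Play ***settles down in*** a block $X$ if $R_t\subseteq X$ for all large $t$ and the dates with $R_t=X$ are regular. Thus the actions outside $X$ are abandoned and those inside remain in steady use. A block is ***attainable*** under a bias if play settles down in it with positive probability for some $T\geq3D$, some belief process, and some initial date and state.

**Theorem 4.1** *Let $G$ be a finite game and $(\gamma,L)$ a bias.*

*(a) If $\liminf L_t/\log t=0$ and $\gamma>0$, the attainable blocks are the minimal prep sets.*

*(b) If $L_t/\log t\to\infty$, a block is attainable if and only if it is an irreducible prep set which is, in addition,*

- *a curb set, if $\gamma\le\lambda$;*
- *balanced, if $\gamma=1$;*
- *independent, if $\gamma>1$, or if $\gamma=1$ and $\sum_tL_t^{-2}=\infty$;*
- *ranked, if $\gamma=\infty$.*

*In both cases, every attainable block is attained with stationary beliefs, for every sufficiently large $T$.*

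The resulting concepts are listed below. Example 2.2 shows that no two of them coincide in all games.

| Forgetting | Intensity | Attainable blocks |
|---|---|---|
| fast | $\gamma>0$ | minimal prep sets |
| slow | $\gamma\le\lambda$, $\gamma<1$ | minimal curb sets |
| slow | $\lambda<\gamma<1$ | irreducible prep sets |
| slow, $\lambda=1$ | $\gamma=1$ | balanced minimal curb sets |
| slow, $\lambda<1$, $\sum L_t^{-2}<\infty$ | $\gamma=1$ | balanced irreducible prep sets |
| slow, $\sum L_t^{-2}=\infty$ | $\gamma=1$ | balanced independent irreducible prep sets |
| slow | $1<\gamma<\infty$ | independent irreducible prep sets |
| slow | $\gamma=\infty$ | ranked prep sets |

**Theorem 4.2** *Suppose that forgetting is fast, or that it is slow and $\gamma\in[0,1)\cup\{\infty\}$. Then, for every $T\ge3D$, belief process, and initial date and state, play settles down in an attainable block with probability one.*

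The third row of the table is as large as any bias can produce.

**Proposition 4.3** *Keep P1, but replace P2 by any history-dependent rule for choosing from the drawn set. If play settles down in $X$ with positive probability, then $X$ is an irreducible prep set.*

To illustrate, take $v=(0,1,1)$ in Example 2.2, where Down is weakly dominated. If players take the most recent best reply, Down is almost surely abandoned. If they take the most frequent best reply, it can stay in regular use forever.

The proof has five steps.

**Step 1: Infinite intensity.** Habits define a ranking at each date. The smallest block from which play cannot escape shrinks over time, and its limit is ranked. With fast forgetting, chance events overturn the ranking until this block is a minimal prep set.

**Step 2: Fast forgetting, finite intensity.** Entrenching a minimal prep set requires an event of probability at least $e^{-CL_t}$. Fast forgetting gives enough attempts for this to succeed.

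**Step 3: Slow forgetting, $\gamma<1$.** Within about $L_t$ periods, any action that has a foothold and is often a best reply becomes strong. This stabilizes every irreducible prep set. The comparison of $\gamma$ with $\lambda$ decides whether unused best replies must be revived.

**Step 4: Slow forgetting, necessity.** A linear dependence among best-reply indicators yields a function of the strengths whose drift beliefs cannot affect, to first order. For $\gamma>1$ this function is unstable. For $\gamma=1$ it diffuses if $\sum L_t^{-2}=\infty$. Balancedness comes from averaging the growth rates of the strengths.

**Step 5: Slow forgetting, sufficiency for $\gamma\ge1$.** There are no further obstructions. Beliefs that depend only on the window can hold the strengths near a suitable target forever.

## 5. Discussion of assumptions

### 5.1. Beliefs

Like the two benchmark theorems, ours leaves the formation of beliefs unspecified. The attainable blocks form the smallest prediction about where play settles down that is valid for all belief processes and initial states. If forgetting is fast or $\gamma<1$, the proofs show more: each attainable block is attained from a suitable initial date and state under every belief process and every $T\ge3D$. With slow forgetting and $\gamma\ge1$, we construct beliefs for the block in question. The bound $T\geq3D$ is chosen for convenience and exceeds that of Kets and Voorneveld (2005).

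### 5.2. Ties

Suppose that, for every block, each best reply to a belief on it is the unique best reply to some belief on it. Then prep sets are curb sets, and all eight concepts coincide. Compare the generic equivalence of minimal prep and curb sets in Voorneveld (2005). The distinctions therefore concern games with payoff ties, such as strategic forms of extensive games and voting games.

With two players, an irreducible prep set is independent exactly when no two actions of a player in it are best replies to the same beliefs on it. Necessity is clear. For sufficiency, let $F_a$ be the set of these beliefs for action $a$. It is convex, and it is nonempty by irreducibility. At a relative interior point of $F_a$, the best replies are the actions $b$ with $F_b\supseteq F_a$. If the sets $F_a$ are distinct, these best-reply sets form a triangular system.

## 6. Concluding remarks

Within this family, the long-run prediction depends on both the speed at which habits fade and the intensity with which they are followed. Two cases are left open.

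- Spans with $0<\liminf L_t/\log t<\infty$ are not covered.
- For slow forgetting and $1\le\gamma<\infty$, Theorem 4.1 says where play can settle down, but not that it must. At $\gamma=\lambda=1$ it need not, since the game with $v=(0,1,1)$ has no attainable block. For $1<\gamma<\infty$, we do not know whether play always settles down.

## Appendix A. Proofs

Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given the past at the start of period $t$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $G,T,\varepsilon$, the bias and explicitly fixed parameters, and not on the date or state. We often use Lévy's zero-one law, $\mathbb P_t(E)\to\mathbf 1_E$ almost surely. A ***rival*** of a prep set $X$ is an action outside $X$ that belongs to some $B\in\mathcal B_i(X)$.

### A.1 Tools

Put $\pi(t,s)=\prod_{r=t}^{s-1}(1-1/L_r)$. By P3,
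$$f_s(a)=\pi(t,s)f_t(a)+\sum_{r=t}^{s-1}\omega_r\mathbf 1[a\text{ is played at }r],\qquad \omega_r=\frac{\pi(r+1,s)}{L_r}.\tag{1}$$
The weights sum to $1-\pi(t,s)$, and $\omega_{r+1}/\omega_r=L_r/(L_{r+1}-1)\in[1,2]$.

**Lemma A.1** *For $s\ge t$:*

*(a) $4^{-(s-t)/L_t}\le\pi(t,s)\le L_t/(L_t+s-t)$.*

*(b) If $\lambda<\gamma<\infty$, then $\sum_{s\ge t}\pi(t,s)^\gamma\le CL_t$.*

*(c) If $\gamma\le\lambda$, then $\pi(t,s)^\gamma\ge t/s$.*

**Proof.** (a) Use $L_t\le L_r\le L_t+r-t$, and $(1-1/x)^x\ge1/4$ for $x\geq2$.

(b) Take $\mu\in(\lambda,\gamma)$ and put $b_s=L_s\pi(t,s)^\gamma$. For large $s$ we have $L_{s+1}\le L_s+\mu$. Hence $b_{s+1}\le b_se^{-(\gamma-\mu)/L_s}$, so $b_s-b_{s+1}\ge c\pi(t,s)^\gamma$. Sum over $s$, and enlarge $C$ to cover small $t$.

(c) We may assume $\lambda>0$. As $L_r\ge\lambda r+1$, Bernoulli's inequality gives $1-1/L_r\ge(1+1/r)^{-1/\lambda}$. $\square$

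In the next lemma, $E_s$ is an event determined by the start of period $s$.

**Lemma A.2** *(a) Let $\sigma$ be a stopping time. Suppose that, on $\{\sigma>s\}$, with $\mathbb P_s$-probability at least $p>0$ either $\sigma\le s+K$ or one of $E_{s+1},\dots,E_{s+K}$ occurs. Then*
$$\mathbb P_s(\sigma>s+\ell\text{ and fewer than }c\ell\text{ of }E_{s+1},\dots,E_{s+\ell}\text{ occur})\le Ce^{-c\ell}.$$
*Almost surely on $\{\sigma=\infty\}$, the dates at which $E_s$ occurs are regular.*

*(b) Let forgetting be fast. Suppose that, for every large $s$ with $L_s\le\log s$, some $E_r$ with $s\le r\le s+2\sqrt s$ occurs with $\mathbb P_s$-probability at least $e^{-CL_s}$. Then almost surely infinitely many $E_s$ occur.*

**Proof.** (a) Cut time into stretches of length $K$ and compare with a binomial variable. For regularity, take $\ell$ to be a large multiple of $\log s$ and apply Borel–Cantelli.

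(b) Assume $C\geq1$. There are arbitrarily large $t$ with $L_t\le(\log t)/(4C)$. At least $\sqrt t/7$ disjoint trials start in $[t/2,t]$, each with conditional success probability at least $t^{-1/4}$. The probability that all fail tends to zero. $\square$

Let $X$ be a prep set with $R_t\subseteq X$. The process ***confined to*** $X$, with law $\mathbb P^X_t$, uses $B\cap X_i$ in place of $B$ in P2. For $\gamma<\infty$, let $B$ be the set drawn by $i$ at date $s$ and put
$$\theta_{i,s}=\frac{\sum_{b\in B\setminus X_i}f_s(b)^\gamma}{\sum_{b\in B\cap X_i}f_s(b)^\gamma},\qquad \Lambda=\prod_{s\ge t}\prod_i(1+\theta_{i,s})^{-1}.$$
Comparing the probabilities of finite paths and passing to the limit gives, for every event $E$,
$$\mathbb P_t(E\text{ and play stays in }X)=\mathbb E^X_t[\Lambda\mathbf 1_E].\tag{2}$$

For $\gamma=\infty$, let $\mathrm{top}_t(B)$ be the action that would be chosen from $B$ at date $t$. Call a block $Z$ ***self-contained*** at $t$ if $\mathrm{top}_t(B)\in Z_i$ for all $i$ and $B\in\mathcal B_i(Z)$.

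The next proof is the *growth procedure* of Kets and Voorneveld (2005, Lemma A.1).

**Lemma A.3** *The following hold from any state at date $t$. Parts (a) and (b) hold for confined processes too.*

*(a) With probability at least $\varepsilon^D$, some $R^k_{t+k}$ with $k\le D$ is a prep set.*

*(b) If $\gamma=\infty$, then with probability at least $\varepsilon^D$ some $R^k_{t+k}$ with $k\le D$ is self-contained at $t+k$.*

*(c) Let $\gamma<\infty$, let $X\supseteq R_t$ be an irreducible prep set, and let $f_t\ge\delta$ on $X$. Then $\mathbb P_t^X(R^D_{t+D}=X)\ge(\varepsilon(2^{-D}\delta)^\gamma/D)^D$.*

**Proof.** Play one period. After $k$ periods, let $Z=R^k_{t+k}\subseteq R_{t+k}$. If $Z$ is not yet as required, some player $i$ has a witness $B\in\mathcal B_i(Z)$. In (a) it misses $Z_i$, in (b) its top lies outside $Z_i$, and in (c) it contains an action of $X_i\setminus Z_i$.

Player $i$ draws $B$ and plays outside $Z_i$ with probability at least $\varepsilon$ in (a) and (b), and at least $\varepsilon(2^{-D}\delta)^\gamma/D$ in (c). This enlarges $Z$, which can happen at most $D-n$ times. $\square$

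**Lemma A.4** *(a) Let $\gamma<\infty$ and let $X$ be an irreducible prep set. Almost surely, if play eventually stays in $X$ and the strengths on $X$ are bounded away from zero, then play settles down in $X$. If $X$ is a minimal prep set, the condition on strengths is not needed.*

*(b) If forgetting is slow and play settles down in $X$, the strengths on $X$ are bounded away from zero.*

**Proof.** (a) By (2), it suffices to consider the confined process. Apply Lemmas A.2(a) and A.3(c), with $\sigma$ the first date at which a strength on $X$ is below $\delta$, and let $\delta\downarrow0$. For a minimal prep set, use Lemma A.3(a) instead.

(b) By Lemma A.1(a), each play in $[t-L_t/2,t)$ contributes at least $1/(4L_t)$ to $f_t$. By regularity and $L_t/\log t\to\infty$, each action of $X$ fills a fraction of this interval that is bounded away from zero for large $t$. $\square$

**Proof of Proposition 4.3.** Fix $t_1$, and let $E$ be the event that $R_t\subseteq X$ for all $t\ge t_1$ and $R_t=X$ infinitely often. Consider a date $t\ge t_1$ with $R_t=X$. If $X$ is not a prep set, play leaves $X$ with probability at least $\varepsilon$.

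Suppose instead that $Y\subsetneq X$ violates irreducibility. Let all players draw the best replies to a profile in $Y$, and thereafter to the last profile played. With probability at least $\varepsilon^{nT}$, either play leaves $X$ or $R_{t+T}\subseteq Y$. In the latter case play cannot leave $Y$ without leaving $X$.

Thus $\mathbb P_t(E)\le1-\varepsilon^{nT}$ at all such dates, and Lévy's law gives $\mathbb P(E)=0$. $\square$

### A.2 Proof of Step 1

Let $\gamma=\infty$. An action that is played moves weakly up in the ranking, and the others keep their relative order. So a self-contained block remains self-contained while only its actions are played.

Call $Z$ a *trap* at $t$ if it is self-contained and contains $R_t$. A trap remains a trap. The block $A$ is a trap, and so is any intersection of traps. Hence there is a smallest trap $Z_t$, and it decreases to a limit. Drawing beliefs as in the preceding proof shows:

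$(*)$ If $Y$ is self-contained at $t$ and meets $R_t$, then $Y$ is a trap at $t+T$ with probability at least $\varepsilon^{nT}$.

Fix a date at which the smallest trap is $X$, and let $\sigma$ be the first later date with $Z_t\ne X$. Note that $X$ is a prep set. By Lemma A.3(b) and $(*)$, from any date $s<\sigma$, with probability at least $\varepsilon^{D+nT}$,
$$\sigma\le s+D+T\quad\text{or}\quad R^D_{s+D}=X.\tag{3}$$
By Lemma A.2(a), play settles down in $X$ almost surely on $\{\sigma=\infty\}$. If $X$ is not ranked, it has a proper self-contained sub-block at every date. Applying $(*)$ at the dates with $R_t=X$ then shows that $\sigma<\infty$ almost surely. So, for every $L$, play almost surely settles down in a ranked prep set.

Now let forgetting be fast, and suppose that $X$ contains a prep set $Y\neq X$. We reorder the actions, in the spirit of Step 2 of Kets and Voorneveld (2005). From a date $t$ with $R^D_t=X$, let each player $i$ repeat a word of length $2D$. The word first lists each action of $X_i\setminus Y_i$ once. It then uses only actions of $Y_i$, each at least twice. Since $T\ge3D$, the window spans $X$ while this schedule is followed.

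At each date there are two possibilities. If every action of $X$ is the top of some $B\in\mathcal B_i(X)$, the scheduled profile has probability at least $\varepsilon^n$. Otherwise the tops form a proper self-contained sub-block, and $(*)$ applies.

Suppose the schedule is followed for $k$ periods, with $k$ a multiple of $2D$. As $\omega_{r+1}/\omega_r\in[1,2]$, each word adds more to $y\in Y_i$ than to $b\in X_i\setminus Y_i$, by at least a fixed fraction of the word's total weight. So
$$f_{t+k}(y)-f_{t+k}(b)\ge c\,(1-\pi(t,t+k))-\pi(t,t+k).$$
By Lemma A.1(a), this is positive for some such $k\le CL_t$. As $X$ is a trap and $Y$ is a prep set, $Y$ is then self-contained.

Together with (3) and $(*)$, this gives $\mathbb P_s(\sigma\le s+CL_s)\ge e^{-CL_s}$. Lemma A.2(b) yields $\sigma<\infty$ almost surely. So play settles down in a minimal prep set. Each minimal prep set is attained by starting in a state where it is a trap.

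### A.3 Proof of Step 2

Let forgetting be fast, so that $\lambda=0$, and let $0<\gamma<\infty$. Let $Y\supseteq R_t$ be a minimal prep set. At date $t$, let $o$ be the largest strength outside $Y$ (zero if $Y=A$), and let $g$ be the smallest strength on $Y$.

By Lemmas A.3(a) and A.2(a), there is a constant $k_0\geq1$ such that the following event $H$ has $\mathbb P^Y_t(H)\ge1/2$: for all $k\ge k_0$, each action of $Y$ is played at least $ck$ times in $[t+\lfloor k/2\rfloor,t+k)$.

In the confined process, the ratio of an outside strength to an inside strength never exceeds $o/g$. On $H$, by (1), this ratio at date $t+k$ with $k\geq k_0$ is also at most
$$r_k=C\,o\,(1+L_t/k)\,\pi(t,t+\lfloor k/2\rfloor).$$
Hence, on $H$,
$$-\log\Lambda\le nk_0\log\big(1+D(o/g)^\gamma\big)+n\sum_{k\ge1}\log(1+Dr_k^\gamma).\tag{4}$$
This has two consequences.

(i) If $g\ge c/L_t$, then (4) is at most $CL_t$. For $k\le L_t$, use $\sum_{k\le L_t}\log(L_t/k)\le L_t$. For larger $k$, use Lemma A.1(b).

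(ii) Call the state *locked* if $o/g\le L_t^{-1-1/\gamma}$. Then (4) is at most $C+Co^\gamma L_t^{\gamma+1}$, which is bounded. By (2), play stays in $Y$ forever with probability at least $c$.

Start from any state at a large date $s$ with $L_s\le\log s$. By Lemma A.3(a), with probability at least $\varepsilon^D$ the next at most $D$ profiles span a prep set. Choose a minimal prep set $Y$ inside it. Its actions have strength at least $c/L_s$ during the following $T$ periods. So, drawing beliefs in $Y$, the next $T$ profiles lie in $Y$ with probability at least $cL_s^{-\gamma nT}$.

We are then at a date $t\le s+D+T$ to which (i) applies. With probability at least $e^{-CL_s}$, play stays in $Y$ and $H$ holds. Concavity gives $L_{2s}\le3L_s$. For $k=\lceil\sqrt s\rceil$ we therefore have $r_k\le C\exp(-\sqrt s/(7\log s))$, so the state at $t+k$ is locked.

By Lemma A.2(b), locked states occur infinitely often. By (ii), Lévy's law and Lemma A.4(a), play almost surely settles down in a minimal prep set. Each minimal prep set is attained by starting in a locked state. With Step 1, this proves Theorem 4.1(a).

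### A.4 Proof of Step 3

Let forgetting be slow and $0\le\gamma<1$. Put $\ell=\ell_t=\lceil L_t\rceil$ and $I_t=[t,t+\ell)$. For $t\le s\le t+\ell$ we have $\pi(t,s)\ge1/16$ and $L_s\le3L_t$.

**Lemma A.5** *There are constants $c,C>0$ and $0<\delta\le1/(2D)$ with the following property. Let $t$ be large and $0<\kappa\le L_t$. Let $U$ be a set of actions, chosen at date $t$, with $L_tf_t(a)^\gamma\ge\kappa$ for all $a\in U$. With $\mathbb P_t$-probability at least $1-Ce^{-c\kappa}$, either an action outside $U$ is played in $I_t$, or there is an irreducible prep set $Y$ with actions in $U$ such that*
$$B\cap U\subseteq Y_i\ \text{ for all }i\text{ and }B\in\mathcal B_i(Y),\qquad R_{t+\ell}\subseteq Y,\qquad f_{t+\ell}\ge\delta\text{ on }Y.$$
*The same holds for a process confined to a prep set whose actions include $U$.*

**Proof.** For a window $h$, let $R(h)$ be the block it spans and $\nu(h)$ the number of dates in $I_t$ at which it occurs. Call $h'$ a *successor* of $h$ if it arises from $h$ by playing a profile $a$ such that each $a_i$ lies in $B\cap U$ for some $B\in\mathcal B_i(R(h))$.

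We first show that for each $x>0$ there is an $x'>0$ such that, for every successor $h'$ of $h$,
$$\mathbb P_t\big(\nu(h)\ge x\ell,\ \nu(h')<x'\ell\big)\le Ce^{-c\kappa},\tag{5}$$
with constants that depend on $x$ but not on $\kappa$.

Suppose $a_i$ has been played at $j$ earlier visits to $h$ in $I_t$. By (1), it is played at the next visit with probability at least $p_j$, where $p_0=c\kappa/\ell$ and $p_j=\max\{p_0,c(j/\ell)^\gamma\}$ for $j\ge1$. So the number of visits needed for $J=\lceil y\ell\rceil$ such plays is stochastically dominated by $\sum_{j<J}Q_j$, where the $Q_j$ are independent and geometric with parameters $p_j$.

With $v=p_0/2$ we have $\mathbb Ee^{vQ_j}\le p_j/(p_j-v)\le e^{2v/p_j}$. Since $\gamma<1$, we also have $\sum_{1\le j<J}1/p_j\le C\ell y^{1-\gamma}$. Therefore
$$\mathbb P\Big(\sum_{j<J}Q_j>x\ell/2\Big)\le\exp\big(1-v\ell(x/2-2Cy^{1-\gamma})\big),$$
which is at most $Ce^{-c\kappa}$ for a small fixed $y$.

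Outside these exceptional events, all the $a_i$ have strength at least $cy$ after the first $x\ell/2$ visits, for the rest of $I_t$. At each later visit the entire profile $a$ then has probability bounded below. A binomial estimate proves (5). Moreover, the probability that $\nu(h)\ge x\ell$ while some $B\in\mathcal B_i(R(h))$ is never drawn in $I_t$ is at most $Ce^{-c\ell}$.

Some window has $\nu(h)\ge|A|^{-T}\ell$. Iterate (5) at most $|A|^T$ times. Outside an event of probability $Ce^{-c\kappa}$, we obtain a nonempty set $\mathcal H$ of windows that is closed under successors. Each $h\in\mathcal H$ has $\nu(h)\ge x_*\ell$ for a constant $x_*>0$, and all sets in each $\mathcal B_i(R(h))$ are drawn. Suppose only actions of $U$ are played in $I_t$. Then all these sets meet $U$.

Call a block $Z$ *closed* if its actions lie in $U$ and $\emptyset\ne B\cap U\subseteq Z_i$ for all $i$ and $B\in\mathcal B_i(Z)$. The growth procedure, carried out with successors, gives a window in $\mathcal H$ whose latest profiles span a closed block. Let $Y$ be a minimal closed block inside it. Then $Y$ is a prep set. It is irreducible, because $B\cap Y_i=B\cap U$ for $B\in\mathcal B_i(Y)$.

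A further $T$ successors, with beliefs in $Y$, give a window inside $Y$. All its successors stay inside $Y$, and by minimality the growth procedure now spans $Y$. So $R(h)=Y$ for some $h\in\mathcal H$.

Each action of $Y$ is therefore played at least $x_*\ell/T-1$ times in $I_t$, which gives the bound on $f_{t+\ell}$. After the first visit to $h$, play stays in $Y$ for the rest of $I_t$. The proof used only lower bounds on the probabilities of actions in $U$, and confinement preserves these. $\square$

*Stability.* Let $Y$ be an irreducible prep set. Call date $t$ a *failure* for $Y$ if $f_t\ge\delta$ on $Y$ and only actions of $Y$ are played in $I_t$, but some strength on $Y$ is below $\delta$ at $t+\ell_t$. Apply Lemma A.5 with $U$ the actions of $Y$ and $\kappa=\delta^\gamma L_t$. By irreducibility, the block it produces is $Y$. So a failure has probability at most $Ce^{-cL_t}$, in the original process and in the process confined to $Y$. Since forgetting is slow, these bounds are summable.

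*Entrance.* Fix $\kappa$ so that $(D+1)Ce^{-c\kappa}\le1/2$ for the constants of Lemma A.5. Call a state *ripe* for an irreducible prep set $Y$ if $R_t\subseteq Y$, $f_t\ge\delta$ on $Y$, and $L_tf_t(b)^\gamma\le3\kappa$ for every rival $b$ of $Y$.

From a large date, apply the lemma to $D+1$ consecutive intervals. In each, let $U$ consist of all actions with $Lf^\gamma\ge\kappa$ at its start. An action played in one interval has $Lf^\gamma\ge cL^{1-\gamma}\ge\kappa$ at the start of all later ones. So at most $D$ of the intervals contain a play outside $U$. Hence a ripe state is reached with probability at least $1/2$, and ripe states occur infinitely often almost surely.

*The case $\gamma>\lambda$.* Start from a state ripe for $Y$ at a large date $t$. With $\mathbb P^Y_t$-probability at least $1/2$ there is no later failure for $Y$, so the strengths on $Y$ remain at least $\delta/16$. Then $\theta_{i,s}\le C\pi(t,s)^\gamma/L_t$, and Lemma A.1(b) gives $\Lambda\ge c$.

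By (2) and Lemma A.4(a), play settles down in $Y$ with probability at least $c$. Lévy's law shows that play almost surely settles down. Every irreducible prep set has ripe states at all large dates, so each is attainable.

*The case $\gamma\le\lambda$.* Suppose $b$ is played at date $r$, and let $s>r$. If $\lambda>0$, then $L_s\geq\lambda s$ and Lemma A.1(c) give
$$L_sf_s(b)^\gamma\ge\lambda rL_r^{-\gamma}\ge cr^{1-\gamma}.$$
If $\lambda=0$, then $\gamma=0$ and $L_sf_s(b)^\gamma\ge L_r$. So an action played at a sufficiently late date is never again a rival at a ripe state.

From a ripe state, play can leave the corresponding block only through a rival. Such exits thus happen finitely often. Almost surely there are also finitely many failures. From a ripe state after all of these, play stays in $Y$ with strengths at least $\delta/16$, and so settles down in $Y$.

The first paragraph of A.5 shows that $Y$ is a curb set. Being irreducible, it is a minimal one. Each minimal curb set is attained by starting inside it, since play cannot leave it.

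This proves Theorem 4.1(b) for $\gamma<1$. It also completes Theorem 4.2, because for $\gamma=0$ the span may be replaced by a slow one without affecting play.

### A.5 Proof of Step 4

Let forgetting be slow and $\gamma<\infty$. Suppose that play settles down in $X$ with positive probability. By Proposition 4.3, $X$ is an irreducible prep set. Summation by parts gives the following fact.

$(**)$ If $w_t\geq0$ is nonincreasing with infinite sum and $S$ has positive lower density, then $\liminf_s\sum_{t\in S,\,t\le s}w_t\big/\sum_{t\le s}w_t>0$.

*Curb, if $\gamma\le\lambda$.* Let $b$ be a rival of $X$. At a date $s$ with $R_s=X$, Lemma A.1(c) shows that $b$ is played with probability at least $\varepsilon f_{t_0}(b)^\gamma t_0/(Ds)$. By $(**)$ and the conditional Borel–Cantelli lemma, $b$ is played infinitely often if these dates are regular. So $X$ has no rivals.

For the remaining conditions, use Lemma A.4(b) and (2) to pass to the process confined to $X$, started at a date as late as we wish. Let $\sigma$ be the first date at which a strength on $X$ is below $\delta$. For some $\delta>0$, the event $E$ that $\sigma=\infty$ and play settles down in $X$ has positive probability.

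Fix a player $i$. Write $a_t$ for his action, $q_t(B)$ for the conditional probability that he draws $B$, and $\eta_t=1/L_t$. Note that $\eta_t\downarrow0$ and $\sum\eta_t=\infty$. All expansions below are uniform for $t<\sigma$.

*Balanced, if $\gamma=1$.* For $a\in X_i$,
$$\log f_{t+1}(a)-\log f_t(a)=\eta_t\Big(\frac{\mathbf 1[a_t=a]}{f_t(a)}-1\Big)+O(\eta_t^2).$$
The fraction has conditional mean $\sum_{B\ni a}q_t(B)/f_t(B\cap X_i)$, where $f_t$ of a set is the sum of its strengths. On $E$, $\log f_t(a)$ is bounded. Put
$$w_B(s)=\Big(\sum_{t<s}\eta_t\Big)^{-1}\sum_{t<s}\frac{\eta_tq_t(B)}{f_t(B\cap X_i)}.$$
The strong law for martingales gives $\sum_{B\ni a}w_B(s)\to1$ almost surely on $E$. Each $w_B(s)$ is at most $1/\delta$. By $(**)$ its lower limit is positive, since $q_t(B)\ge\varepsilon$ whenever $R_t=X$. A subsequential limit gives balancing weights.

*A martingale identity.* Suppose independence fails for player $i$. Then some nonzero $z\in\mathbb R^{X_i}$ is orthogonal to all $\mathbf 1_{B\cap X_i}$ with $B\in\mathcal B_i(X)$. By P2, whichever set is drawn,
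$$\xi_t:=z(a_t)f_t(a_t)^{-\gamma}\quad\text{satisfies}\quad\mathbb E_t\xi_t=0.\tag{6}$$
Fix $a^*$ with $z(a^*)\ne0$. We derive a contradiction in the two relevant cases.

*Independent, if $\gamma=1$ and $\sum\eta_t^2=\infty$.* Balancedness gives $\sum_az(a)=0$. Put $V_t=\sum_az(a)\log f_t(a)$ and $\eta'_t=1/(L_t-1)$. Then
$$V_{t+1}-V_t=z(a_t)\log\big(1+\eta_t'/f_t(a_t)\big)=\eta'_t\xi_t+O(\eta_t^2\xi_t^2).\tag{7}$$
Use $e^x\ge1+x+x^2/3$ for $|x|\le1$. For a large constant $K$ and all large $t$,
$$e^{K(V_{t+1}-V_t)}\ge1+K\eta_t'\xi_t+\eta_t^2\xi_t^2 .$$
The stopped process $e^{KV_{t\wedge\sigma}}$ is bounded and bounded away from zero. So (6) gives $\mathbb E\sum_{t<\sigma}\eta_t^2\xi_t^2<\infty$. On $E$, however, $a^*$ is played with positive lower density, and the sum diverges by $(**)$. This is a contradiction.

*Independent, if $\gamma>1$.* The argument is of the type used by Pemantle (1990a) to exclude unstable limits. Put $V_t=\sum_az(a)f_t(a)^{1-\gamma}/(\gamma-1)$. Then
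$$V_{t+1}=\big(1+(\gamma-1)\eta_t\big)V_t-\eta_t\xi_t+O(\eta_t^2).$$
Fix $t<\sigma$ and define
$$\Gamma_s=\prod_{r=t}^{s-1}\big(1+(\gamma-1)\eta_r\big),\qquad b_s=\frac{\eta_s}{\Gamma_{s+1}},\qquad M=\sum_{t\le s<\sigma}b_s\xi_s .$$
We have $\Gamma_s\to\infty$ and, by telescoping, $\sum_{s\geq t} b_s=1/(\gamma-1)$. On $E$, $V_s/\Gamma_s\to0$. Hence
$$|M-V_t|\le C\eta_t\quad\text{on }E.\tag{8}$$
By (6), $\mathbb E_tM=0$. Since $\sum b_s^2\le C\eta_t$, Azuma's inequality gives $\mathbb E_tM^4\le C\eta_t^2$.

Let $k=\lceil2L_t/\delta\rceil$, so that $\pi(t,t+k)\le\delta/2$. On $E$ we have $f_{t+k}(a^*)\ge\delta$, so $a^*$ is played at least $\delta L_t/2$ times in $[t,t+k)$. In this interval $b_s\ge c\eta_t$. With $q=\mathbb P_t(E^c)$, it follows that
$$\mathbb E_tM^2=\mathbb E_t\sum_{t\le s<\sigma}b_s^2\xi_s^2\ge c\eta_t(1-q).$$

Suppose $q\le1/2$. By Cauchy–Schwarz, $|\mathbb E_t[M\mathbf 1_{E^c}]|\le C\sqrt{\eta_tq}$ and $\mathbb E_t[M^2\mathbf 1_{E^c}]\le C\eta_t\sqrt q$. The first bound, (8) and $\mathbb E_tM=0$ give $|V_t|\le C(\eta_t+\sqrt{\eta_tq})$. The second bound and (8) then give
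$$c\eta_t\le\mathbb E_tM^2\le C(\eta_t^2+\eta_t\sqrt q).$$
So $q$ is bounded away from zero for all large $t$. By Lévy's law, $E$ has probability zero, a contradiction.

With Step 1 for $\gamma=\infty$, this proves necessity in Theorem 4.1(b).

### A.6 Proof of Step 5

Let forgetting be slow and $1\le\gamma\le\infty$. Let $X$ satisfy the conditions of Theorem 4.1(b). We work with the confined process until the last paragraph.

Everything is done for each player $i$, whose index is mostly omitted. Vectors lie in $\mathbb R^{X_i}$, $|\cdot|$ is the Euclidean norm, and $f_t$ is restricted to $X_i$. Let $\rho_f(B)\in\Delta(X_i)$ be the confined choice distribution from $B$ at strengths $f$. Let $W$ be the span of the vectors $\mathbf 1_{B\cap X_i}$, $B\in\mathcal B_i(X)$, and let $\Pi$ be the orthogonal projection on $W$. In all cases $\mathbf 1\in W$. Moreover, $W=\mathbb R^{X_i}$ unless $\gamma=1$ and $\sum L_t^{-2}<\infty$.

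**Lemma A.6** *There are a strictly positive $x\in\Delta(X_i)$, a number $0<d<\min_a x(a)/4$, and sets $B(y)\in\mathcal B_i(X)$ for $y\in W\cap\mathbf 1^\perp$, such that*
$$\langle y,\rho_f(B(y))-x\rangle\le0\quad\text{whenever }|f-x|\le d.$$
*If $\gamma=\infty$, all these $f$ induce the order that makes $X$ ranked.*

**Proof.** For $\gamma=\infty$, let $x$ have distinct coordinates in that order and take $d$ small. Every action is the top of some $B\cap X_i$. Choose $B(y)$ so that its top minimizes $y$.

For finite $\gamma$, we first find $x$ and positive numbers $w_B$ with
$$x(a)=\sum_{B\ni a}w_Bx(a)^\gamma\quad\text{for all }a\in X_i.$$
If $\gamma=1$, take $x$ uniform and use the balancing weights. If $\gamma>1$, let $m_a\ge1$ be the number of sets in $\mathcal B_i(X)$ containing $a$. Take $x(a)$ proportional to $m_a^{-1/(\gamma-1)}$, and all $w_B$ equal to a suitable constant. The equation says that $x$ is a convex combination of the vectors $\rho_x(B)$ with positive coefficients.

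Let $y\in W\cap\mathbf 1^\perp$ satisfy $\langle y,\rho_x(B)-x\rangle\ge0$ for all $B$. Then equality holds for all $B$. So $y'=y-\langle y,x\rangle\mathbf 1$ lies in $W$, and the vector $(x(a)^\gamma y'(a))_a$ is orthogonal to $W$. Its inner product with $y'$ is zero, so $y'=0$ and hence $y=0$.

By compactness, $\min_B\langle y,\rho_x(B)-x\rangle\le-c|y|$ on $W\cap\mathbf 1^\perp$. Let $B(y)$ attain the minimum and use continuity in $f$. $\square$

*The beliefs.* We use the idea behind Blackwell's (1956) approachability strategy. Fix a small $\zeta>0$. Let $e(a)$ be the unit vector of action $a$. For windows inside $X$, put
$$g_t=\Pi\big(e(a_t)-x\big),\qquad y_t=\zeta\sum_{k=1}^T(1-\zeta)^{k-1}g_{t-k}.$$
Both lie in $W\cap\mathbf 1^\perp$ and have norm at most $2$. If $R_t=X$, the player draws $B(y_t)$ with probability $1-\zeta$, and otherwise draws uniformly from $\mathcal B_i(X)$. If $R_t\ne X$, he draws uniformly from $\mathcal B_i(R_t)$. These beliefs are stationary. They satisfy P1 with $\varepsilon=\zeta2^{-D}$, whatever $T$ is.

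Start at a late date $t_0$, with a window inside $X$. Take $f_{t_0}=(1-\zeta)x$, or $f_{t_0}=x$ if $X_i=A_i$. Let $\sigma$ be the first date at which $|f_t-x|>d$ for some player. Put $\chi_t=\mathbf 1[R_t\ne X,\ t<\sigma]$.

Before $\sigma$, any $D$ consecutive periods either reach $\sigma$ or span $X$ with conditional probability at least some $p>0$ that is independent of $T$. This follows from Lemma A.3(c), or from Lemma A.3(b) and rankedness if $\gamma=\infty$. Take any $T\geq3D$ with $(1-p)^{\lfloor T/D\rfloor}\le\zeta$ and $(1-\zeta)^T\le\zeta$. Then
$$\mathbb E_{t-T}\chi_t\le\zeta\quad(t\ge t_0+T),\qquad \mathbb E_t\langle y_t,g_t\rangle\le4\zeta+4\chi_t\quad(t<\sigma).\tag{9}$$
Take $t_0$ so large that $L_{t_0}\ge\max\{\zeta^{-2},T/\zeta,2/d\}$. In the rest of the proof, constants implicit in $O(\cdot)$ do not depend on $\zeta$, $T$ or $t_0$.

*Directions in $W$.* Fix $s>t_0$, and let $\omega_t$, $t_0\le t<s$, be the weights in (1). They are nondecreasing, they sum to at most one, and $\sum\omega_t^2\le\max\omega_t=1/L_{s-1}$.

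Apply Azuma's inequality to the conditionally centered terms of $\sum\omega_t\mathbf 1[t<\sigma]\langle y_t,g_t\rangle$. Apply it also to $\sum_{t\ge t_0+T}\omega_t(\chi_t-\mathbb E_{t-T}\chi_t)$, separately on each residue class modulo $T$. The first $T$ dates have total weight at most $\zeta$. By (9), outside an event of probability $Ce^{-cL_{s-1}}$,
$$\sum_t\omega_t\langle y_t,g_t\rangle\le O(\zeta)\quad\text{if }s\le\sigma.\tag{10}$$
These probabilities are summable. For large $t_0$, (10) thus holds for all $s$ and all players with probability at least $3/4$.

The definition of $y_t$ gives
$$y_{t+1}-y_t=\zeta(g_t-y_t)+O(\zeta^2),\qquad |y_{t+1}|^2-|y_t|^2=2\zeta\big(\langle y_t,g_t\rangle-|y_t|^2\big)+O(\zeta^2).$$
Multiply by $\omega_t/\zeta$ and sum. As the weights are monotone, summation by parts bounds the left sides by $O(1/(\zeta L_{s-1}))=O(\zeta)$. Hence
$$\sum\omega_tg_t=\sum\omega_ty_t+O(\zeta),\qquad\sum\omega_t|y_t|^2=\sum\omega_t\langle y_t,g_t\rangle+O(\zeta).$$
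By (1), (10) and Cauchy–Schwarz,
$$|\Pi(f_s-x)|=O(\sqrt\zeta)\quad\text{for all }s\le\sigma.\tag{11}$$

*Directions orthogonal to $W$.* These exist only if $\gamma=1$ and $\sum L_t^{-2}<\infty$. Apply (6), (7) and Doob's $L^2$ maximal inequality to an orthonormal basis of $W^\perp$. For large $t_0$, with probability at least $3/4$, all players satisfy
$$|(\mathrm{Id}-\Pi)(\log f_s-\log x)|=O(\zeta)\quad\text{for all }s\le\sigma,\tag{12}$$
where logarithms are taken coordinatewise.

*Conclusion.* For $s\le\sigma$ we have $|f_s-x|\le2d$, so $|\log f_s-\log x|=O(|f_s-x|)$. Split the inner product below along $W$ and $W^\perp$. Then (11) and (12) give
$$|f_s-x|^2\le\langle f_s-x,\log f_s-\log x\rangle\le O(\sqrt\zeta)\,|f_s-x|.$$
If $\zeta$ was chosen small enough, this forces $|f_s-x|<d$ for all $s\le\sigma$, so $\sigma=\infty$. By Lemma A.2(a), the confined process settles down in $X$, with strengths bounded away from zero, with probability at least $1/2$.

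It remains to remove the confinement. If $\lambda<\gamma<\infty$, Lemma A.1(b) gives $\sum_{i,s}\theta_{i,s}<\infty$ on this event. So $\Lambda>0$ and (2) applies. If $\gamma=\lambda=1$, then $X$ is a curb set and confinement changes nothing. If $\gamma=\infty$, the outside actions start weaker than those of $X$, so $X$ is a trap and again confinement changes nothing. In each case $X$ is attainable, which completes the proof of Theorem 4.1. $\square$

## References

Alves, P., Barros, M., Lima, Y., 2023. Pólya urns on hypergraphs. arXiv:2310.00159.

Aurell, A., Karreskog, G., 2020. Stochastic stability of a recency weighted sampling dynamic. arXiv:2009.12910.

Balkenborg, D., Hofbauer, J., Kuzmics, C., 2013. Refined best reply correspondence and dynamics. Theoretical Econ. 8, 165-192.

Basu, K., Weibull, J.W., 1991. Strategy subsets closed under rational behavior. Econ. Letters 36, 141-146.

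Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709. Berlin: Springer, pp. 1-68.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1-8.

Davis, B., 1990. Reinforced random walk. Probab. Theory Related Fields 84, 203-229.

Hurkens, S., 1995. Learning by forgetful players. Games Econ. Behav. 11, 304-329.

Kets, W., Voorneveld, M., 2005. Learning to be prepared. CentER Discussion Paper 2005-117, Tilburg University.

Pemantle, R., 1990a. Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18, 698-712.

Pemantle, R., 1990b. A time-dependent version of Pólya's urn. J. Theoret. Probab. 3, 627-637.

Pemantle, R., Skyrms, B., 2004. Time to absorption in discounted reinforcement models. Stochastic Process. Appl. 109, 1-12.

Shapley, L.S., 1967. On balanced sets and cores. Naval Res. Logist. Quart. 14, 453-460.

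Sidorova, N., 2018. Time-dependent balls and bins model with positive feedback. arXiv:1809.02221.

Van der Hofstad, R., Holmes, M., Kuznetsov, A., Ruszel, W., 2016. Strongly reinforced Pólya urns with graph-based competition. Ann. Appl. Probab. 26, 2494-2539.

Voorneveld, M., 2004. Preparation. Games Econ. Behav. 48, 403-414.

Voorneveld, M., 2005. Persistent retracts and preparation. Games Econ. Behav. 51, 228-232.

Young, H.P., 1998. Individual Strategy and Social Structure. Princeton NJ: Princeton University Press.
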